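\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Optimal Split Sampling of Sensitive Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Split sampling protects a sensitive variable by reporting only which of $M$ intervals contains it, with boundaries that vary across the sample. We find the best speed at which such a method can recover the joint distribution function of $P$ variables from $N$ observations. For fixed $M\ge3$, the minimax integrated squared error over densities in an $L^2$ ball is asymptotic to
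\[
\frac{(\log N)^{2P}}{(2\pi)^{2P}(P!)^2(M-2)^P\,N}\,.
\]
The lower bound covers methods that adapt to earlier reports, and an explicit non-adaptive method attains it. This method yields a synthetic variable that converges in distribution to the sensitive one for every law on a bounded box. In comparison, no estimator based on the shifting method improves on the order $N^{-2/3}$. When $M$ may grow, discretization is asymptotically costless if and only if $M/(\log N)^2\to\infty$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Statistical agencies and survey designers often cannot release, or even ask for, the exact value of a confidential variable. They record a bracket instead. If everybody faces the same brackets, the distribution within each bracket is lost, and regression parameters are in general only set identified \citep{manski2002}.

Take weekly income. One respondent may be asked whether it is below \$300, between \$300 and \$600, or higher, and the next may be given the boundaries \$350 and \$650. \citet{chan2024} call this \textit{split sampling}. Their \textit{shifting method} slides a grid of $M$ intervals along the support and redistributes each observation uniformly over its interval. Their central result (Propositions 1 and 2 there) states that the synthetic variable so obtained converges in distribution to the sensitive one. They also note that other schemes may converge at other speeds.

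We determine the optimal speed, including its constant, in every dimension $P$. Write
\begin{equation}\label{eq:rho}
\rho=\frac{(\log N)^2}{4\pi^2(M-2)}\,.
\end{equation}
For fixed $M\ge3$, the smallest worst-case integrated squared error for the distribution function, over all split sampling methods and all estimators, is $(1+o(1))\rho^P/\{(P!)^2N\}$. Three intervals per variable therefore give the parametric rate up to logarithms. The optimal method randomizes the \textit{width} of the brackets over many orders of magnitude, as well as their position. Its synthetic variable converges in distribution without any assumption on the existence or positivity of a density. Both changes, to the scheme and to the synthetic variable, are needed. We show that uniform redistribution under the shifting method has the wrong limit unless the sensitive variable is itself uniform, and that no other use of the shifted data can bring the squared error below the order $N^{-2/3}$.

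The problem belongs to the literature on interval censoring, where cube-root rates are the norm. With one boundary per unit the estimation error is of order $N^{-1/3}$ \citep{groeneboom1992}. Multivariate versions of this rate, up to logarithms, are given by \citet{gao2013} and \citet{castiglioni2026}. With two boundaries whose joint density is positive at the diagonal, the pointwise rate is $(N\log N)^{-1/3}$ \citep{birge1999}. Shifting with a continuum of shifts amounts to uniform deconvolution, for which see \citet{groeneboom2025}, and \citet{ding2022} study random intervals as a privacy device. \citet{chan2024} also mention a \textit{magnifying method}, which zooms in on a part of the support. Our scheme can be viewed as a multiscale version of that idea. To our knowledge, neither the optimal order nor the constant over all choices of the boundaries was known.

Several of our tools come from the literature on differential privacy and communication constraints. Dividing a sample among scales is the basis of private range queries \citep{cormode2019}. The closest result we know is that of \citet{liu2026}. For one variable under local differential privacy, they obtain the order $(\log N)^2/N$ by hierarchical range estimation and a lower bound in which the scales share an information budget. In that model a report need not be an interval containing the true value. The factor $(\log N)^2/\pi^2$ has a counterpart in private continual counting \citep{henzinger2023}. Our lower bound follows \citet{barnes2020} in combining the van Trees inequality \citep{gill1995} with a bound on the trace of the Fisher information. The additional work here is to show that exactly $(M-2)^P$ cells of a grid count, and to construct a grid that uses their information without loss.

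Section \ref{sec:problem} sets out the problem and revisits the shifting method. Section \ref{sec:method} introduces the multiscale method and proves convergence in distribution with an error bound. Section \ref{sec:lower} gives lower bounds for all methods. Section \ref{sec:price} combines the two into the main result, Proposition \ref{prop:main}, and Section \ref{sec:conclusion} concludes.

\section{The Discretization Problem}\label{sec:problem}

Let $Z$ be a vector of $P$ bounded sensitive variables, rescaled to lie in $[0,1)^P$, with distribution function $F$. A \textit{discretization scheme} consists of boundaries
\[
0=c_{p,0}\le c_{p,1}\le\dots\le c_{p,M}=1,\qquad p=1,\dots,P.
\]
A unit facing this scheme reports the cell $\prod_p[c_{p,m_p-1},c_{p,m_p})$ that contains its value. Empty intervals are allowed. A \textit{split sampling method} is a rule that assigns schemes to units. The following is maintained throughout.

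\begin{assump}\label{ass:main}
The data are collected as follows.
\begin{enumerate}
\item[1.a)] $Z_1,\dots,Z_N$ are independent copies of $Z$.
\item[1.b)] The scheme of unit $i$ is a measurable function of the reports of units $1,\dots,i-1$ and of a random seed that is independent of the $Z$'s. The analyst observes the seed and all reports.
\end{enumerate}
\end{assump}

No restriction is placed on the number $S$ of distinct schemes, or split samples. The dimension $P$ is fixed, $M=M_N$ may depend on $N$, and limits are taken as $N\to\infty$. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ is eventually bounded away from zero and infinity.

\subsection{The quantities of interest}

Let $\|\cdot\|$ be the norm of $L^2([0,1]^P)$. Fix $B>1$, and let $\mathcal F_B$ be the class of distributions with a density $f$ such that $\|f\|\le B$. Every continuous density on the cube belongs to such a class. Let $F_N$ be the empirical distribution function of the undiscretized sample. We study
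\[
\mathcal R_N=\inf\sup_{F\in\mathcal F_B}\E\|\hat F-F\|^2,
\qquad
\mathcal D_N=\inf\sup_{F\in\mathcal F_B}\E\|\hat F-F_N\|^2,
\]
where each infimum runs over all split sampling methods and all estimators $\hat F$. The first quantity is the total error. The second isolates what is lost by discretizing. They are linked by
\begin{equation}\label{eq:emp}
N\,\E\|F_N-F\|^2=\int F(1-F)\le 1/4 .
\end{equation}

\subsection{The shifting method}

Let $P=1$ and $\Delta=1/(M-1)$. The shifting method assigns each unit at random to one of $S$ split samples, and sample $s$ has the inner boundaries $\{(s-1)/S+m-1\}\Delta$, $0<m<M$. The synthetic variable is then allocated uniformly to the intervals of width $\Delta/S$ that make up the reported interval.

\textit{Remark 1}: Suppose $Z$ has a continuous density $f$ on $[0,1]$ and $M$ is fixed. Let $\bar f(c)$ be the average of $f$ over $[c-\Delta,c)\cap[0,1)$. A uniform draw from the reported interval has at $z$ a density equal to the average of $\bar f(c)$ over the $S$ possible right endpoints $c\in(z,z+\Delta]$. As $S\to\infty$, the synthetic variable therefore converges to the law with density
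\[
f^\dagger(z)=\frac1\Delta\int_z^{z+\Delta}\bar f(c)\,\mathrm dc .
\]
This is a weighted average of $f$, with positive weight throughout $(z-\Delta,z+\Delta)\cap(0,1)$. If $f^\dagger=f$, the set of maximizers of $f$ is both open and closed in $[0,1]$, so $f$ is constant. Proposition 1 of \citet{chan2024} thus holds only for uniform $Z$. Its proof uses conditional probabilities under $F$ in place of the uniform allocation probabilities.

\section{Multiscale Split Sampling}\label{sec:method}

The idea is easiest to see for $P=1$ and $M=3$. A unit reports whether its value is below, inside or above a window of width $\ell$. There are about $1/\ell$ such windows to visit, but the indicator of a hit has variance only about $\ell$. These two effects cancel, so all scales $\ell$ are equally costly to learn. This suggests drawing $\log\ell$ uniformly. We now describe the general construction.

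\subsection{The multiscale method}

We use $H$ blocks per coordinate and $J$ windows per block. If $M\le(\log N)^{1/2}$, let $H=1$ and $J=M-2$. This is the relevant case for fixed $M$. Otherwise let $J=\lceil(\log N)^{1/4}\rceil$ and $H=\lfloor M/(J+2)\rfloor$. For any sequence $M\ge3$,
\begin{equation}\label{eq:HJ}
H(J+2)\le M,\qquad HJ\sim M-2,\qquad J=o(\log N).
\end{equation}
Write $z\in[0,1)$ as $z=(j(z)+z')/H$, where $j(z)\in\{0,\dots,H-1\}$ is its block and $z'\in[0,1)$ its position in the block. We regard $z'$ as a point of the circle $\mathbb R/\mathbb Z$.

Fix $\eta\in(0,1]$ and a cutoff $K$, which will be $\sqrt N$ or $N$, and put $\Lambda=(1+\eta)\log K$. Each unit independently receives the following scheme.
\begin{enumerate}
\item Draw $(x_1,\dots,x_P)$ uniformly from $\{x_p\ge0,\ \sum_px_p\le\Lambda\}$, and set $\ell_p=e^{-x_p}/J$.
\item Draw $u_1,\dots,u_P$ uniformly from $[0,1)$, independently of each other and of the $x_p$.
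\item Cut coordinate $p$ at the ends of the blocks and, inside every block, at the positions $u_p+r\ell_p \pmod 1$, $r=0,\dots,J$.
\end{enumerate}
There are at most $H(J+2)\le M$ intervals in each coordinate. The $J$ arcs $[u_p+(r-1)\ell_p,\,u_p+r\ell_p)$ are the \textit{windows}. They are disjoint because $J\ell_p\le1$. If coordinate $p$ has the value $z$, the report reveals $j(z)$, the indicator $\ind\{z'<u_p\}$, and which window, if any, contains $z'$.

\subsection{The synthetic variable}

Consider first one coordinate and drop the index $p$. Put $\mathsf e(y)=\exp(2\pi\im y)$ and $\sinc y=\sin(\pi y)/(\pi y)$. Define
\begin{align*}
b_0(t,z)&=\ind\{j(z)<j(t)\}+\ind\{j(z)=j(t)\}\,(t'+\tfrac12-z'),\\
b_k(t,z)&=\ind\{j(z)=j(t)\}\,\frac{\mathsf e(k(t'-z'))}{2\pi\im k},\qquad k\in\mathbb Z\setminus\{0\}.
\end{align*}
The series $\sum_{k\ne0}\mathsf e(ky)/(2\pi\im k)$ has period one and equals $\frac12-y$ on $(0,1)$. Hence, in $L^2(\mathrm dt)$,
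\begin{equation}\label{eq:expand}
\ind\{z\le t\}=\sum_{k\in\mathbb Z}b_k(t,z).
\end{equation}
These terms have observable counterparts. Let
\[
\hat b_0(t)=\ind\{j(z)<j(t)\}+\ind\{j(z)=j(t)\}\,\bigl(t'-\tfrac12+\ind\{z'<u\}\bigr).
\]
For $k\ne0$, let $\hat b_k=0$ if $z'$ lies in no window, and let
\[
\hat b_k(t)=\ind\{j(z)=j(t)\}\,\sinc(k\ell)\,\frac{\mathsf e(k(t'-v))}{2\pi\im k}
\]
if $z'$ lies in the window with midpoint $v$. Write $\hat b_k^{(i,p)}$ for these functions computed from coordinate $p$ of unit $i$.

Set $\gamma_0(\ell)=1$ and $\gamma_k(\ell)=J\ell\sinc^2(k\ell)$ for $k\neq0$. For $\bk\in\mathbb Z^P$, the weight $\lambda_\bk=\E\prod_p\gamma_{k_p}(\ell_p)$ is a known positive number. We keep the frequencies in the hyperbolic cross
\[
\mathcal K=\Bigl\{\bk\in\mathbb Z^P:\ \prod_p\max(1,|k_p|)\le K\Bigr\},
\]
the usual choice for functions with a mixed derivative \citep{dung2018}, and define the real-valued function
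\begin{equation}\label{eq:est}
\tilde F(t)=\frac1N\sum_{i=1}^N\sum_{\bk\in\mathcal K}\frac1{\lambda_\bk}\prod_{p=1}^P\hat b^{(i,p)}_{k_p}(t_p).
\end{equation}

The distribution functions of laws on $[0,1]^P$ form a convex subset of $L^2$, which is compact by Helly's theorem. Let $\hat F$ be the projection of $\tilde F$ on this set. It determines a law on $[0,1)^P$, and we place any remaining mass at $(1,\dots,1)$. The synthetic variable $Z^\dagger$ is a draw from $\hat F$.

\begin{proposition}\label{prop:upper}
Let $M=M_N\ge3$, and consider either of the following cases:
\begin{enumerate}
\item[(a)] $K=\sqrt N$, $F\in\mathcal F_B$ and $\varrho=\rho$;
\item[(b)] $K=N$, $F$ is any distribution on $[0,1)^P$ and $\varrho=4\rho$.
\end{enumerate}
Then, uniformly in $F$,
\begin{equation}\label{eq:upper}
\bigl(N\,\E\|\hat F-F_N\|^2\bigr)^{1/2}\le(1+o(1))\frac{\{(1+\eta)\varrho\}^{P/2}}{P!}+C\sum_{a=1}^{P-1}\varrho^{a/2},
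\end{equation}
where $C$ depends only on $P$ and $\eta$. After adding $1/2$ to the right-hand side, the bound also holds with $F$ in place of $F_N$. In both cases $Z^\dagger\overset{d}{\to}Z$.
\end{proposition}

\begin{proof}
The projection does not increase the distance to $F_N$, so it suffices to prove (\ref{eq:upper}) for $\tilde F$. In both cases $\varrho\sim(\log K)^2/(\pi^2HJ)$, and (\ref{eq:HJ}) gives
\begin{equation}\label{eq:small}
H^{-1}\log K=o(\varrho).
\end{equation}
We group the frequencies by their support $\{p:k_p\ne0\}$. For $A\subseteq\{1,\dots,P\}$, write $a=|A|$ and let $\mathcal K_A$ be the set of $\bk\in\mathcal K$ with support $A$. We use three standard estimates for sums over positive integers, valid for fixed $a\ge1$:
\begin{equation}\label{eq:sums}
\begin{gathered}
\sum_{k_1\cdots k_a\le K}\frac1{k_1\cdots k_a}\sim\frac{(\log K)^a}{a!},\qquad
\sum_{k_1\cdots k_a\le K}1=O\bigl(K(\log K)^{a-1}\bigr),\\
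\sum_{k_1\cdots k_a>K}\frac1{(k_1\cdots k_a)^2}=O\bigl(K^{-1}(\log K)^{a-1}\bigr).
\end{gathered}
\end{equation}

\medskip\noindent\textit{Step 1: Moments in one coordinate.}
Fix $z$ and $\ell$, and average over $u$. The midpoint $v$ of each window is uniform on the circle. Each window thus contains $z'$ with probability $\ell$, and
\[
\E\bigl[\mathsf e(-kv)\,\ind\{z'\text{ is in the window}\}\bigr]=\ell\sinc(k\ell)\,\mathsf e(-kz').
\]
Also $\Pr(z'<u)=1-z'$. Summing over the $J$ windows gives
\begin{equation}\label{eq:mom}
\E\,\hat b_k=\gamma_k(\ell)\,b_k(\cdot,z)\quad(k\in\mathbb Z),\qquad
\E\|\hat b_k\|^2=\frac{\gamma_k(\ell)}{4\pi^2k^2H}\quad(k\ne0).
\end{equation}
The functions $\hat b_k$, $k\ne0$, are orthogonal in $L^2(\mathrm dt)$, and so are the $b_k(\cdot,z)$, $k\neq0$. Moreover $|\hat b_0|,|b_0|\le3/2$.

The $u_p$ are independent given the widths. Hence $\bar F=\E[\tilde F\mid Z_1,\dots,Z_N]$ satisfies
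\[
\bar F(t)=\frac1N\sum_{i=1}^N\sum_{\bk\in\mathcal K}\prod_pb_{k_p}(t_p,Z_{i,p}).
\]

\medskip\noindent\textit{Step 2: A lower bound for the weights.}
Let $\bk\in\mathcal K_A$ with $a\ge1$, and put $\xi=K^{-\eta/(2P)}$. In the expectation defining $\lambda_\bk$, keep only the region where $x_p\le\log(|k_p|/\xi)$ for all $p\in A$. There $\sum_{p\in A}x_p\le(1+\eta/2)\log K$. The other $P-a$ coordinates therefore range over a set of volume at least $(\frac\eta2\log K)^{P-a}/(P-a)!$.

The density of $(x_1,\dots,x_P)$ is $P!/\Lambda^P$, and $|\mathrm dx_p|=\mathrm d\ell_p/\ell_p$. With $G(y)=\int_0^y\sinc^2$, we obtain
\[
\lambda_\bk\ge\frac{P!}{\Lambda^P}\,\frac{(\frac\eta2\log K)^{P-a}}{(P-a)!}\prod_{p\in A}\frac{J}{|k_p|}\bigl\{G(|k_p|/J)-G(\xi/J)\bigr\}.
\]
We have $G(\infty)=1/2$, $G(\infty)-G(y)\le1/(\pi^2y)$, and $G(y)\ge cy$ for $y\le1$, with an absolute constant $c>0$. It follows that $1/\{2G(y)\}\le1+C/y$ for all $y>0$, and that $G(\xi/J)\le\xi/J\le C\xi\,G(|k_p|/J)$. Since $\xi\to0$, uniformly in $\bk\in\mathcal K_A$,
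\begin{equation}\label{eq:lambda}
\frac1{\lambda_\bk}\le(1+o(1))\,\frac{\Lambda^P\,(P-a)!}{P!\,(\frac\eta2\log K)^{P-a}}\prod_{p\in A}\frac{2|k_p|}{J}\Bigl(1+\frac{CJ}{|k_p|}\Bigr).
\end{equation}

\medskip\noindent\textit{Step 3: The variance.}
Let $\Xi_A=\sum_{\bk\in\mathcal K_A}\lambda_\bk^{-1}\prod_p\hat b_{k_p}$ be the contribution of one unit to group $A$. For $a\ge1$, orthogonality and (\ref{eq:mom}) give
\[
\E\bigl[\|\Xi_A\|^2\mid Z\bigr]\le(3/2)^{2(P-a)}V_A,\qquad
V_A=\sum_{\bk\in\mathcal K_A}\frac1{\lambda_\bk}\prod_{p\in A}\frac1{4\pi^2k_p^2H}.
\]
Insert (\ref{eq:lambda}) and sum over the signs of the $k_p$. This yields
\[
V_A\le(1+o(1))\,\frac{\Lambda^P\,(P-a)!}{P!\,(\frac\eta2\log K)^{P-a}}\,\frac1{(\pi^2HJ)^a}
\sum_{k_1\cdots k_a\le K}\ \prod_{p=1}^a\Bigl(\frac1{k_p}+\frac{CJ}{k_p^2}\Bigr).
\]
The terms of the last sum that contain a factor $J/k_p^2$ total $O(J(\log K)^{a-1})$, which is $o((\log K)^a)$. By (\ref{eq:sums}) the sum is thus asymptotic to $(\log K)^a/a!$. Consequently,
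\[
V_{\{1,\dots,P\}}\le(1+o(1))\frac{\{(1+\eta)\varrho\}^P}{(P!)^2},\qquad V_A\le C\varrho^a\quad(1\le a<P).
\]

For $A=\emptyset$, the bounded function $\Xi_\emptyset-\E[\Xi_\emptyset\mid Z]$ vanishes unless $j(t_p)=j(Z_p)$ for some $p$. Its squared norm is therefore at most $C/H=o(\varrho)$.

Given the $Z_i$, the units contribute independently to $\tilde F$. The triangle inequality over the $2^P$ groups now bounds $(N\,\E\|\tilde F-\bar F\|^2)^{1/2}$ by the right-hand side of (\ref{eq:upper}).

\medskip\noindent\textit{Step 4: The omitted frequencies.}
By (\ref{eq:expand}), $F_N-\bar F=\sum_{A\ne\emptyset}N^{-1}\sum_ir_A(\cdot,Z_i)$. Here $r_A(t,z)$ is the sum of $\prod_pb_{k_p}(t_p,z_p)$ over all $\bk\notin\mathcal K$ with support $A$. Orthogonality, (\ref{eq:sums}) and (\ref{eq:small}) give, uniformly in $z$,
\begin{equation}\label{eq:rem}
\|r_A(\cdot,z)\|^2\le CH^{-a}K^{-1}(\log K)^{a-1}=o(\varrho^a)/K .
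\end{equation}
In case (b) this is $o(\varrho^a)/N$, which suffices.

In case (a) we use
\[
\E\Bigl\|\frac1N\sum_ir_A(\cdot,Z_i)\Bigr\|^2\le\|\E\,r_A(\cdot,Z)\|^2+\frac1N\E\|r_A(\cdot,Z)\|^2 .
\]
The last term is $o(\varrho^a)/N$ by (\ref{eq:rem}). For the first, note that the functions $\varepsilon_{j,k}(z)=\sqrt H\,\ind\{j(z)=j\}\,\mathsf e(kz')$ are orthonormal, and that
\[
b_k(t,z)=\frac1{2\pi\im kH}\sum_j\varepsilon_{j,k}(t)\,\overline{\varepsilon_{j,k}(z)},\qquad k\ne0 .
\]
Fix the coordinates of $t$ outside $A$, and let
\[
g(z_A)=\int f(z)\prod_{p\notin A}b_0(t_p,z_p)\,\mathrm dz_{A^c},
\]
so that $\|g\|\le CB$. As a function of $t_A$, $\E\,r_A(t,Z)$ is obtained by multiplying the coefficients of $g$ in the tensor products of the $\varepsilon_{j,k}$ by numbers of modulus at most $1/(H^aK)$. By Bessel's inequality,
\[
\|\E\,r_A(\cdot,Z)\|^2\le CB^2H^{-2a}/N=o(\varrho^a)/N .
\]
This completes the proof of (\ref{eq:upper}). The bound for $F$ follows from (\ref{eq:emp}).

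\medskip\noindent\textit{Step 5: Convergence in distribution.}
Since $\varrho=O((\log N)^2)$, we have $\E\|\hat F-F\|^2\to0$. The distribution function of $Z^\dagger$ is $\E\hat F$, so it tends to $F$ in $L^2$. The distribution function of any weak limit point then agrees with $F$ almost everywhere on the cube, and by right-continuity on all of $[0,1)^P$. This set has probability one under $F$, so the limit point is $F$.
\end{proof}

\textit{Remark 2}: Step 5, applied along almost surely convergent subsequences, also shows that the law of $Z^\dagger$ given the data converges weakly to $F$ in probability.

\section{Lower Bounds for Split Sampling}\label{sec:lower}

For $0<\delta\le1/2$, let $\mathcal U_\delta$ be the class of smooth densities on the cube with $|f-1|\le\delta$. These densities satisfy the assumptions of \citet{chan2024}, and $\mathcal U_\delta\subset\mathcal F_B$ when $1+\delta\le B$.

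In proving lower bounds we may assume that $\hat F$ takes values in $[0,1]$. For fixed $N$, both risks of such an estimator are continuous in $F$ with respect to total variation. Their suprema over $\mathcal U_\delta$ therefore equal their suprema over all measurable densities with $|f-1|\le\delta$, and we may ignore smoothness.

Let $\varphi_1,\dots,\varphi_n$ be bounded functions with integral zero. Suppose that their primitives $\Phi_k(t)=\int_{z\le t}\varphi_k(z)\,\mathrm dz$ are nonzero and pairwise orthogonal, and let $\Pi$ be the orthogonal projection on their span. Put $f_\theta=1+\sum_k\theta_k\varphi_k$, with distribution function $F_\theta$.

\begin{lemma}\label{lem:vt}
Let $0<\epsilon\le1/2$. Let $q$ be a probability density on $\mathbb R^n$ that is compactly supported in $\{\theta:\|f_\theta-1\|_\infty\le\epsilon\}$, with $\sqrt q$ Lipschitz. Put $\mathcal I=4\int|\nabla\sqrt q|^2$. Suppose every scheme that a method may use satisfies
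\begin{equation}\label{eq:trace}
\sum_{\mathcal C}\sum_{k=1}^n\frac1{|\mathcal C|}\Bigl(\int_{\mathcal C}\varphi_k\Bigr)^2\le T,
\end{equation}
where $\mathcal C$ runs over its cells of positive volume $|\mathcal C|$. Then every estimator satisfies
\[
\int\E_\theta\|\Pi(\hat F-F_\theta)\|^2\,q(\theta)\,\mathrm d\theta\ \ge\ \frac{\bigl(\sum_k\|\Phi_k\|\bigr)^2}{NT/(1-\epsilon)+\mathcal I}\,.
\]
\end{lemma}

\begin{proof}
Put $\hat\theta_k=\langle\hat F-F_0,\Phi_k\rangle/\|\Phi_k\|^2$. Then
\[
\|\Pi(\hat F-F_\theta)\|^2=\sum_k\|\Phi_k\|^2(\hat\theta_k-\theta_k)^2 .
\]
Given the seed, the reports $\mathcal C_1,\dots,\mathcal C_N$ have likelihood $L=\prod_i\int_{\mathcal C_i}f_\theta$. The score is
\[
\partial_k\log L=\sum_{i=1}^N\frac{\int_{\mathcal C_i}\varphi_k}{\int_{\mathcal C_i}f_\theta}\,.
\]
By Assumption \ref{ass:main} and $\int\varphi_k=0$, its terms are martingale differences. Let $I_k$ be its second moment, averaged over $q$ and the seed. Since $\int_{\mathcal C}f_\theta\ge(1-\epsilon)|\mathcal C|$, condition (\ref{eq:trace}) gives $\sum_kI_k\le NT/(1-\epsilon)$.

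Under the joint law of $\theta$ and the data, integration by parts gives $\E[(\hat\theta_k-\theta_k)\,\partial_k\log(qL)]=1$. Also $\E[(\partial_k\log(qL))^2]\le I_k+\mathcal I_k$, where $\mathcal I_k=4\int(\partial_k\sqrt q)^2$. Hence $\E(\hat\theta_k-\theta_k)^2\ge1/(I_k+\mathcal I_k)$, which is the van Trees inequality. Finally, by Cauchy--Schwarz,
\[
\sum_k\frac{\|\Phi_k\|^2}{I_k+\mathcal I_k}\ge\frac{\bigl(\sum_k\|\Phi_k\|\bigr)^2}{\sum_k(I_k+\mathcal I_k)}\,.\qedhere
\]
\end{proof}

We will use the density $\tau^{-1}\cos^2(\pi y/(2\tau))$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. We call it the cosine prior of radius $\tau$.

\subsection{Arbitrary methods}

To obtain the factor $M-2$ in (\ref{eq:rho}), we perturb the density only at high frequencies and away from the ends of the support. The first and last intervals of a scheme then carry almost no information.

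\begin{proposition}\label{prop:lower}
Let $M=M_N\ge3$, $0<\delta\le1/2$ and $a\in\{1,\dots,P\}$. For every sequence of split sampling methods and estimators,
\[
\sup_{f\in\mathcal U_\delta}N\,\E\|\hat F-F\|^2\ \ge\ (1-o(1))\,\frac{\rho^a}{3^{P-a}\,(a!)^2}\,.
\]
If $\log M=o(\log N)$, the same bound holds with $F_N$ in place of $F$.
\end{proposition}

\begin{proof}
Fix $0<\epsilon<\min\{\delta,1/(2a+2)\}$. Constants in this proof may depend on $\epsilon$ and $P$.

\medskip\noindent\textit{Step 1: The perturbations.}
For $k\ge1$, let
\[
\psi_k(z)=\sqrt{\frac2{1-2\epsilon}}\,\cos\Bigl(\frac{\pi k(z-\epsilon)}{1-2\epsilon}\Bigr)\,\ind\{\epsilon\le z\le1-\epsilon\}.
\]
These functions are orthonormal and have integral zero. Their primitives $\Psi_k$ are orthogonal sine functions that vanish outside $(\epsilon,1-\epsilon)$, with $\|\Psi_k\|=(1-2\epsilon)/(\pi k)$ and $|\Psi_k|\le1/k$.

Take $\varphi_\bk(z)=\prod_{p\le a}\psi_{k_p}(z_p)$, with $\bk$ in
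\[
\mathcal L=\bigl\{\bk\in\mathbb N^a:\ k_p\ge N^\epsilon\text{ for all }p,\ \ k_1\cdots k_a\le N^{1/2-\epsilon}\bigr\}.
\]
The primitives $\Phi_\bk(t)=\prod_{p\le a}\Psi_{k_p}(t_p)\prod_{p>a}t_p$ are orthogonal. Using $1/k\ge\int_k^{k+1}\mathrm dy/y$ and the volume of a simplex, we find
\begin{equation}\label{eq:num}
\sum_{\bk\in\mathcal L}\|\Phi_\bk\|\ge\frac{1-o(1)}{3^{(P-a)/2}\,a!}\left\{\frac{(1-2\epsilon)\bigl(\frac12-(a+1)\epsilon\bigr)\log N}{\pi}\right\}^a .
\end{equation}
By (\ref{eq:sums}), $n=|\mathcal L|=O(N^{1/2-\epsilon}(\log N)^{a-1})$.

\medskip\noindent\textit{Step 2: The information in one scheme.}
Enlarge the sum in (\ref{eq:trace}) to all $\bk$ with every $k_p\ge N^\epsilon$. It then factorizes over the coordinates, and each coordinate $p>a$ contributes the factor one.

In a coordinate $p\le a$, an interval $I$ contributes $\sum_{k\ge N^\epsilon}(\int_I\psi_k)^2/|I|$. By Bessel's inequality, this is at most one for each of the $M-2$ inner intervals. The first interval $[0,c)$ contributes nothing if $c\le\epsilon$, and at most $\epsilon^{-1}\sum_{k\ge N^\epsilon}k^{-2}=o(1)$ otherwise. The same applies to the last interval. Thus (\ref{eq:trace}) holds for all schemes with
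\[
T=(M-2+o(1))^a .
\]

\medskip\noindent\textit{Step 3: The prior.}
Let $q_0$ be the product of $n$ cosine priors of radius $\tau=1/(\sqrt n\log N)$. Under $q_0$, Hoeffding's inequality gives
\[
\Pr\bigl(|f_\theta(z)-1|>\epsilon/4\bigr)\le2\exp\{-c(\log N)^2\}
\]
for each $z$. The function $f_\theta-1$ vanishes outside $[\epsilon,1-\epsilon]^a\times[0,1]^{P-a}$, and on this box it has Lipschitz constant $O(N)$. A union bound over a net of $N^{O(1)}$ points shows that $\|f_\theta-1\|_\infty\le\epsilon/2$ with $q_0$-probability tending to one.

Define
\[
\chi(\theta)=\min\bigl\{1,\,(2-2\|f_\theta-1\|_\infty/\epsilon)_+\bigr\},\qquad q=\frac{q_0\chi^2}{\int q_0\chi^2}\,.
\]
The denominator tends to one, and $q$ satisfies the conditions of Lemma \ref{lem:vt}. Since $|\partial_\bk\chi|\le2\|\varphi_\bk\|_\infty/\epsilon\le C$ almost everywhere, the product rule gives
\[
\mathcal I\le Cn(\tau^{-2}+1)=O\bigl(n^2(\log N)^2\bigr)=o(N).
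\]

\medskip\noindent\textit{Step 4: The two risks.}
Lemma \ref{lem:vt} and (\ref{eq:num}) yield
\begin{equation}\label{eq:bayes}
N\int\E_\theta\|\Pi(\hat F-F_\theta)\|^2q(\theta)\,\mathrm d\theta\ge(\kappa_\epsilon-o(1))\,\frac{\rho^a}{3^{P-a}(a!)^2},
\end{equation}
where $\kappa_\epsilon=(1-\epsilon)\{(1-2\epsilon)(1-2(a+1)\epsilon)\}^{2a}$. This tends to one as $\epsilon\to0$, which proves the first claim.

For the second claim, integrating the sine functions shows that, for all $z$,
\[
\frac{|\langle\ind\{z\le\cdot\},\Phi_\bk\rangle|}{\|\Phi_\bk\|}\le\frac C{k_1\cdots k_a}\,.
\]
Therefore
\[
N\,\E_\theta\|\Pi(F_N-F_\theta)\|^2\le C\sum_{\bk\in\mathcal L}(k_1\cdots k_a)^{-2}=O(N^{-a\epsilon}).
\]
This is $o(\rho^a)$ when $\log M=o(\log N)$. By the triangle inequality, (\ref{eq:bayes}) then also holds with $\Pi(\hat F-F_N)$ in place of $\Pi(\hat F-F_\theta)$.
\end{proof}

\subsection{Methods with wide intervals}

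The usual cube-root argument for interval censoring also fits Lemma \ref{lem:vt}. We record it to show that narrow intervals cannot be avoided.

\begin{proposition}\label{prop:wide}
Let $M\ge2$ and $0<w\le1$. Suppose that, in the first coordinate of every scheme used, each nonempty interval whose endpoints both lie in $(0,1)$ has width at least $w$. Then every estimator satisfies
\[
\sup_{f\in\mathcal U_\delta}\E\|\hat F-F\|^2\ge c\,\Bigl(\frac w{NM}\Bigr)^{2/3},
\]
where $c>0$ depends only on $P$ and $\delta$.
\end{proposition}

\begin{proof}
Divide $[1/4,3/4]$ into $n=\lceil(NM/w)^{1/3}\rceil$ equal pieces. Let $\varphi_k(z)$ be $1$ if $z_1$ is in the left half of piece $k$, $-1$ if it is in the right half, and $0$ otherwise. The $\Phi_k$ have disjoint supports, and $\|\Phi_k\|^2\ge c/n^3$.

In the first coordinate, an interval has a nonzero integral against at most two of the $\varphi_k$, and each such integral is at most $1/(4n)$ in modulus. An interval with a nonzero integral has width at least $w/4$. So (\ref{eq:trace}) holds with $T=M/(2wn^2)$, and $NT\le n$.

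Take independent cosine priors of radius $\delta$, for which $\mathcal I=n\pi^2/\delta^2$. Lemma \ref{lem:vt} with $\epsilon=\delta$ gives the lower bound $c/n^2$. As $n\le2(NM/w)^{1/3}$, the claim follows.
\end{proof}

The shifting method has $w=1/(M-1)$. For fixed $M$, its error is therefore at least of order $N^{-2/3}$, for every $S$ and every estimator. The same is true of every method with $M=2$.

\section{The Price of Discretization}\label{sec:price}

We can now state the main result. Recall that $\rho=(\log N)^2/\{4\pi^2(M-2)\}$.

\begin{proposition}\label{prop:main}
Let $P\ge1$, $B>1$ and $M=M_N\ge3$.
\begin{enumerate}
\item[(i)] If $M=o((\log N)^2)$, and in particular if $M$ is fixed, then
\[
\mathcal R_N\sim\mathcal D_N\sim\frac{(\log N)^{2P}}{(2\pi)^{2P}\,(P!)^2\,(M-2)^P\,N}\,.
\]
\item[(ii)] For every sequence $M$, $N\mathcal R_N\asymp(1+\rho)^P$. Thus $\mathcal R_N=O(1/N)$ if and only if $\liminf M/(\log N)^2>0$.
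\item[(iii)] If $\log M=o(\log N)$, then $N\mathcal D_N\asymp\rho+\rho^P$, and $N\mathcal D_N\sim\rho$ when $P=1$. For every sequence $M$, $N\mathcal D_N\to0$ if and only if $M/(\log N)^2\to\infty$.
\end{enumerate}
The multiscale method attains all the upper bounds. If $\mathcal F_B$ is replaced by the class of all distributions on $[0,1)^P$, the same statements hold, except that the constants in the asymptotic equivalences are determined only within a factor $4^P$.
\end{proposition}

\begin{proof}
(i) Here $\rho\to\infty$, so the first term of (\ref{eq:upper}) dominates both the second term and (\ref{eq:emp}). Proposition \ref{prop:upper}(a) gives both upper bounds with an extra factor $(1+\eta)^P$. Letting $\eta\to0$ slowly enough removes this factor. Proposition \ref{prop:lower} with $a=P$ gives both lower bounds.

(ii) The upper bound is Proposition \ref{prop:upper}(a) with $\eta=1$. Proposition \ref{prop:lower} gives $N\mathcal R_N\ge c\rho^P$. To see that also $N\mathcal R_N\ge c$, apply Lemma \ref{lem:vt} to the single function $\varphi(z)=\cos\pi z_1$, with a cosine prior of small fixed radius. By Cauchy--Schwarz, (\ref{eq:trace}) holds with $T=\|\varphi\|^2$.

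(iii) For every sequence $M$, Proposition \ref{prop:upper}(a) gives $N\mathcal D_N\le C(\rho+\rho^P)$. When $P=1$, it gives $N\mathcal D_N\le(1+o(1))\rho$ on letting $\eta\to0$. Proposition \ref{prop:lower} with $a=1$ and $a=P$ provides the matching lower bounds. If $M/(\log N)^2$ does not tend to infinity, then along a subsequence $\log M=o(\log N)$ and $\rho$ is bounded away from zero. In that case $N\mathcal D_N\not\to0$.

For the class of all distributions, the lower bounds remain valid and Proposition \ref{prop:upper}(b) gives the upper bounds.
\end{proof}

\subsection{Some further remarks}

\subsubsection*{Inference}

Suppose $M/(\log N)^2\to\infty$ and $K=N$. Proposition \ref{prop:upper}(b) shows that $\sqrt N\|\hat F-F_N\|\to0$ in probability for every $F$. Hence $\sqrt N(\hat F-F)$ has the same Gaussian limit in $L^2$ as the empirical process of the confidential data. A statistic that is Hadamard differentiable with respect to this norm therefore has the same first-order asymptotics whether it is computed from $\hat F$ or from $F_N$.

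\subsubsection*{The number of split samples}

The multiscale method draws a new scheme for each unit, whereas \citet{chan2024} assume $S/N\to c\in(0,1)$. For fixed $M$ this makes no difference to $\mathcal R_N$.

Take case (a) of Proposition \ref{prop:upper} with fixed $\eta$, and give each of $S$ independently drawn schemes to at most $n=\lceil N/S\rceil$ units. The covariances within split samples add at most
\[
\frac nN\,\E\Bigl\|\sum_A\E[\Xi_A\mid\text{scheme}]\Bigr\|^2
\]
to $\E\|\tilde F-F\|^2$. The group $A=\emptyset$ is bounded. For $A\ne\emptyset$, let $\mu_A$ be the conditional probability, given the scheme, that all coordinates in $A$ fall in windows. By Young's convolution inequality, the mean of $\mu_A^2$ over $u$ is at most $B^2\prod_{p\in A}(J\ell_p)^2$. The density of $(x_p)_{p\in A}$ is at most $C\Lambda^{-a}$, and
\[
\int_0^1\ell\sinc^2(k\ell)\,\mathrm d\ell\le Ck^{-2}\log(2|k|).
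\]
Orthogonality and (\ref{eq:lambda}) then give
\begin{align*}
\E\bigl\|\E[\Xi_A\mid\text{scheme}]\bigr\|^2
&\le C\sum_{\bk\in\mathcal K_A}\lambda_\bk^{-2}\,\E\Bigl[\mu_A^2\prod_{p\in A}\frac{\sinc^2(k_p\ell_p)}{k_p^2}\Bigr]\\
&\le C\Lambda^a\sum_{\bk\in\mathcal K_A}\prod_{p\in A}\frac{\log(2|k_p|)}{k_p^2}=O(\Lambda^a).
\end{align*}
The added error is $O(n(\log N)^P/N)$. The optimal constant is thus retained when $N/S$ is bounded.

\subsubsection*{Data privacy}

Like any deterministic discretization with published boundaries, the multiscale method is not locally differentially private. A unit that falls in a narrow window reveals its value quite precisely. Proposition \ref{prop:wide} shows that this cannot be avoided: for fixed $M$, the optimal rate requires some inner intervals of width $O(N^{-1/2}(\log N)^{3P})$.

Such reports are rare. For fixed $M$ and any value of $Z$, coordinate $p$ falls in a window with probability $\E e^{-x_p}\le P/\Lambda=O(1/\log N)$. All other units reveal only which of at most two remaining intervals contains that coordinate.

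\subsubsection*{Other discretizations}

Suppose a scheme may be any partition of the cube into $M^P$ measurable sets. Bessel's inequality then gives (\ref{eq:trace}) with $T=M^P$ in the proof of Proposition \ref{prop:lower} for $a=P$. In the range of Proposition \ref{prop:main}(i), abandoning intervals and grids can therefore reduce the error by at most the factor $\{M/(M-2)\}^P$.

\section{Conclusion}\label{sec:conclusion}

Varying the discretization across a sample does allow the distribution of a sensitive variable to be recovered, but the speed depends strongly on how it is varied. Shifting intervals of a fixed width cannot improve on the squared error $N^{-2/3}$. Drawing the logarithm of the width uniformly gives $(\log N)^{2P}/N$ with as few as three intervals per variable, and no split sampling method has a smaller leading constant. Once the number of intervals grows faster than $(\log N)^2$, the synthetic distribution is asymptotically as accurate as the confidential sample.

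Our results concern integrated squared error and bounded supports. We have not determined the optimal rate in the supremum norm, or the exact constant over distributions without a density.

\end{document}
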